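# OPTIMAL WIDTH FOR PATTERN RECOGNITION BY RANDOM NET

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A randomly connected net placed in front of a classifier should weaken the dependence among the components of a pattern without destroying the information in it. Horibe [3] showed that a layered net of AND-neurons and OR-neurons does both, if the number $n$ of input points and the number $L$ of layers are large. Any fixed number of outputs become almost independent, and the net is one-to-one on the patterns with probability near 1.

His net is very large. A fraction $\tau$ of the input points is held at 1, an equal fraction is held at 0, and the widths of the layers obey $N_{r+1}=\tau^{-1}N_r\log N_r$. The last layer therefore has at least $n(\tau^{-1}\log n)^L$ neurons.

We ask what width is really needed. For a net of constant width $N$, with no input points held fixed, we shall prove the following.

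- If $N\ge 80\,nL(L+n)$, the net is one-to-one on all $2^n$ patterns, except with exponentially small probability.
- If $N\ge 240\,nL(L+\log n)$, the mean equivocation and the mean increase of the least recognition error tend to 0, whatever the categories.
- At either width, for $L\le e^n$ and patterns having equally many 1's, the mean distance of $s$ outputs from independence is $O(s^2/L^2)$. This order is attained for even $s$ with $4\le s\le L$. The estimate in [3] is of order $L^{-1/2}$ for fixed $s$.

The harder part is the converse: *the order $nL(L+\log n)$ cannot be lowered by any choice of non-decreasing widths.* Here we assume that $L\le\exp(n^{1/3})$ and that the pattern space is rich enough in the sense of Section 3. Below a small multiple of this width there are two disjoint categories for which every decision from the outputs errs with probability nearly $1/2$. The main step is a bound $O(N/L^2+\log^2N)$ for the mean entropy of the output, which holds for every input distribution. For strict one-to-oneness our upper and lower bounds agree in order when $L\ge n$; a gap remains at intermediate depths.

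Nets of this kind have been studied from other points of view. Mozeika, Saad and Raymond [8] derived equations for one and two patterns at infinite width. Fournier, Gardy and Genitrini [1] found the limit law of the function computed by a balanced AND/OR tree. Machta, DeDeo, Mertens and Moore [5] found, by a diffusion approximation, that a single signal saturates at a depth proportional to the width. Recovery of the input has been considered for one bit in a noisy random net [6] and for ReLU networks [7]. We know of no earlier determination of the width needed in Horibe's theorem. Our count of the neurons which are both non-constant and able to affect the output is borrowed from the distinction between frozen and relevant nodes in critical Kauffman networks [4], [9].

## 2. General concept.

Let $F\subset\{0,1\}^n$ be the pattern space. A *system of categories* is a finite family of probability distributions on $F$, together with prior probabilities. It is given before the net is drawn. A net defines a map $\varphi:\{0,1\}^n\to\{0,1\}^N$. In [3] a random net is called *pattern recognizable* if

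(a) its output components are almost independent in each category, and

(b) $\varphi$ is one-to-one on $F$ with probability near 1.

To measure (a), fix a net, a category and $s$ outputs. We denote by $\theta$ the total variation distance between the joint law of these outputs and the product of its marginals.

The purpose of (b) is that nothing be lost for recognition, and we shall also measure this loss directly. Let $\mathrm{err}_0$ be the least error probability of a decision from the pattern $f$. Let $\mathrm{err}(\varphi)$ be the least error probability of a decision from $\varphi(f)$, the net being known. The *equivocation* is the conditional entropy $H(f\mid\varphi(f))$.

Entropies are always taken for a fixed net, while $E$ and $\Pr$ refer to all the randomness present. Logarithms are natural, $n\ge3$, and $C$ denotes absolute constants which may change from line to line.

## 3. The net and the pattern space.

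Layer 0 consists of the input points. Layer $r$, $1\le r\le L$, has $N_r/2$ AND-neurons and $N_r/2$ OR-neurons, where
$$n=N_0\le N_1\le\cdots\le N_L=N .$$
Each neuron has two parents in the preceding layer. All parents are chosen uniformly and independently. We write $E_r$ for expectation given the first $r$ layers.

The *area* of a subset of a layer is the fraction of the layer which it occupies. The *stimulating area* of a signal is the area of its 1's. As in [3], **all patterns in $F$ are assumed to have the same stimulating area.**

For the converse, $F$ must not be too small. Take $\nu$ disjoint pairs of input points and fix the values of the other points. The $2^\nu$ patterns having exactly one 1 in each pair form a *switch cube of dimension $\nu$*. The converse will assume that $F$ contains a switch cube of dimension at least $\gamma n$, for a fixed $\gamma>0$. The space of [3, Section 4] contains one of dimension $\lfloor n_2/2\rfloor$, in the notation there: take the pairs in $I_1$ and stimulate the rest of $I_1$.

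Present patterns $f_1,\dots,f_k$ to the net, repetitions being allowed. The *type* of a neuron is the set $S$ of those $i$ for which it emits 1 under $f_i$. The neuron is *mixed* if $S$ is neither empty nor full. Let $m_r$ be the mixed area of layer $r$. Draw two neurons of this layer independently. Let $J_r$ be the probability that both are mixed and their types are disjoint, and $J'_r$ the probability that both are mixed and their types cover $\{1,\dots,k\}$. Then
$$E_r m_{r+1}=m_r-\tfrac12(J_r+J_r'). \tag{1}$$
Indeed, let the full and empty types have areas $\alpha$ and $\beta$. An AND-neuron of the next layer is full with probability $\alpha^2$ and empty with probability $2\beta-\beta^2+J_r$. For an OR-neuron these probabilities are $2\alpha-\alpha^2+J'_r$ and $\beta^2$. Averaging gives (1). The same computation with $k=1$ shows that the stimulating area of a pattern is a martingale in $r$.

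We shall use Freedman's inequality [2]. Suppose that a martingale $M$ starts at 0, has increments at most $h$ in absolute value, and has conditional variances of sum at most $V$. Then
$$\Pr\{\max|M|\ge x\}\le2\exp\Big(-\frac{x^2}{2V+2hx/3}\Big). \tag{2}$$
In applying (2) we reveal the neurons of each layer one at a time. They are independent given the preceding layers.

## 4. Changes of the separating area.

For two patterns $f,g$, let $d_r^+$ and $d_r^-$ be the areas in layer $r$ on which their signals are $(1,0)$ and $(0,1)$ respectively. Call $d_r=d_r^++d_r^-$ the *separating area*. The difference $\Delta_r=d_r^+-d_r^-$ of the two stimulating areas is a martingale. By (1),
$$\mu_r:=E_rd_{r+1}=d_r-2d_r^+d_r^-=d_r-\tfrac12(d_r^2-\Delta_r^2). \tag{3}$$
For $\Delta_r=0$ this is the recursion of [3, Section 7]. We need to control the deviations from it on both sides.

**LEMMA 1.** *Let $f\ne g$ be any two patterns, $\delta=d_0$, and $\Lambda=\sum_{r=1}^L(r+1/\delta)/N_r$. Then*
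$$\Pr\Big\{d_L\le\frac1{2(L+1/\delta)}\Big\}\le2\exp\Big(-\frac1{40\Lambda}\Big).$$

*Proof.* Put $a_r=(r+1/\delta)^{-1}$ and $Y_r=\min(1,d_r/a_r)$, so that $Y_0=1$. The function $\psi(x)=x-x^2/2$ is increasing and concave on $[0,1]$, and $\psi(a_r)\ge a_r/(1+a_r)=a_{r+1}$. Hence $\mu_r\ge\psi(d_r)\ge Y_ra_{r+1}$. Define
$$\xi_{r+1}=Y_r(d_{r+1}/\mu_r-1),$$
with $\xi_{r+1}=0$ if $d_r=0$. Then $E_r\xi_{r+1}=0$ and $Y_{r+1}\ge\min(1,Y_r+\xi_{r+1})$.

Given the first $r$ layers, $\xi_{r+1}$ is a sum of independent centred indicators, each multiplied by
$$Y_r/(N_{r+1}\mu_r)\le1/(N_{r+1}a_{r+1}).$$
Its conditional variance is also at most $1/(N_{r+1}a_{r+1})$. Thus (2) applies to the partial sums of the $\xi_r$, with $h=V=\Lambda$.

Suppose $Y_L\le1/2$, and let $r_0$ be the last index with $Y_{r_0}=1$. Then $\sum_{r>r_0}\xi_r\le-1/2$, so some partial sum has absolute value at least $1/4$. By (2) this has probability at most $2\exp(-3/(104\Lambda))$.

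**LEMMA 2.** *Let $f,g$ have the same stimulating area, and put*
$$\eta=\sum_{r=1}^L\frac1{rN_r}+\Big(\sum_{r=1}^L\frac1{N_r}\Big)^2 .$$

(i) *$Ed_r^2\le C\big((r+1)^{-2}+\eta\big)$ for $0\le r\le L$.*

(ii) *If $W\ge\max(L,3)$ and $N_1\ge300L^2\log^2W$, then with probability at least $1-W^{-10}$ we have $d_r\le5/(r+1)$ for all $r<L$.*

*Proof.* Put $M_r=\sum_{i<r}(d_{i+1}-\mu_i)$ and $\omega_r=\max_{i\le r}\max(|M_i|,|\Delta_i|)$. We claim that always
$$d_r\le\frac2{r+2}+3\omega_r. \tag{4}$$
Fix $r$, and put $y_i=d_i-M_i-2\omega_r$ for $i\le r$. By (3), $y_{i+1}=y_i-(d_i^2-\Delta_i^2)/2\le y_i$. If $y_i>0$, then $d_i\ge y_i+\omega_r$, whence $y_{i+1}\le y_i-y_i^2/2$. So $1/y_i$ increases by at least $1/2$ at each step as long as $y_i$ stays positive. Since $y_0\le1$, we get $y_r\le2/(r+2)$, and (4) follows.

(i) Both $M$ and $\Delta$ start at 0. Their increments at layer $r$ have conditional variance at most $\mu_{r-1}/N_r$. Doob's inequality and (4) give
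$$E\omega_L^2\le8\sum_r\frac{Ed_r}{N_r}\le16\sum_r\frac1{rN_r}+24\,(E\omega_L^2)^{1/2}\sum_r\frac1{N_r}.$$
Therefore $E\omega_L^2\le C\eta$, and we use (4) again.

(ii) Stop both martingales at the first layer where $\omega_r>1/L$. Before that layer, (4) gives $\mu_r\le d_r\le5/(r+1)$ for $r<L$. Apply (2) to each stopped martingale with
$$x=1/L,\qquad h=2/N_1,\qquad V=5(1+\log L)/N_1 .$$
The exponent has absolute value at least $N_1/(12L^2(1+\log L))\ge12\log W$. So stopping occurs with probability at most $4W^{-12}\le W^{-10}$.

## 5. One-to-oneness.

We consider two conditions on the widths:
$$\sum_{r=1}^L\frac{r+n}{N_r}\le\frac1{80n}, \tag{5}$$
$$\sum_{r=1}^L\frac{r+\log n}{N_r}\le\frac1{240n}. \tag{6}$$

**LEMMA 3.** *Under* (5), *$\varphi$ is one-to-one on $\{0,1\}^n$ with probability at least $1-(4/e^2)^n$. Under* (6), *for each fixed $f$, the probability that some other pattern has the same image as $f$ is at most $5/n^2$.*

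*Proof.* Under (5), $\Lambda\le1/(80n)$ for each of the fewer than $4^n/2$ pairs. Lemma 1 gives the first assertion.

Under (6), put $A=\sum1/N_r\le1/(240\,n\log n)$ and $B=\sum r/N_r\le1/(240n)$. If $g$ differs from $f$ at $k$ points, then $\Lambda=B+nA/k$, and
$$e^{-1/(40\Lambda)}\le e^{-1/(80B)}+e^{-k/(80nA)}\le e^{-3n}+n^{-3k}.$$
Summing the bound of Lemma 1 over $g$, we obtain at most
$$2\{2^ne^{-3n}+(1+n^{-3})^n-1\}\le5/n^2 .$$

For shallow nets with fixed input points there is a better bound than (5). It comes from Horibe's "proper neurons", if we keep many of them for each input point.

**LEMMA 4.** *Suppose that $\tau n\ge1$ input points are 1 throughout $F$ and another $\tau n$ are 0 throughout $F$. If $N_1=\dots=N_L=N\ge12(2/\tau)^Ln\log(nL)$, then $\varphi$ is one-to-one on $F$ with probability at least $1-2/n^2$.*

*Proof.* Let $f^-$ and $f^+$ be the least and the greatest pattern having these $2\tau n$ values. Call a neuron *fixed* if it emits 1 under $f^-$ or 0 under $f^+$. The fixed area $\kappa_r$ is a martingale starting at $2\tau$. By (2), it falls below $\tau$ with probability at most $2e^{-\tau^2N/(3L)}\le n^{-2}$.

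Each remaining input point is a *copy* of itself. A neuron is a copy of that point if one parent is a copy of it and the other is fixed, at 1 for AND or at 0 for OR. Copies reproduce the value of the point on $F$. If the copies have area $q_r$, then $E_rq_{r+1}=q_r\kappa_r$.

When $q_r\ge(\tau/2)^r/n$ and $\kappa_r\ge\tau$, the expected number of copies in layer $r+1$ is at least $24\log(nL)$. By Chernoff's bound, $q_{r+1}<q_r\kappa_r/2$ then has probability at most $(nL)^{-3}$. Summing over points and layers, we find that every such point has a copy in layer $L$, except with total probability $2/n^2$.

## 6. Independence.

**LEMMA 5.** (i) *For any distribution on $F$ and any $s$ outputs, $E\theta\le Cs^2(L^{-2}+\eta)$.*

(ii) *Assume* (5) *or* (6). *Take the uniform distribution on two patterns with $d_0\ge\gamma>0$, and $s\ge4$ outputs, half of each kind. Then $E\theta\ge c_\gamma\min(1,s^2/L^2)$, where $c_\gamma>0$ depends only on $\gamma$.*

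*Proof.* (i) Fix the net. Let $A_l$ be the event that output $l$ takes its less likely value, ties being broken arbitrarily. Let $P_1$ be the joint law and $P_2$ the product law, and put
$$T=\sum_{l\ne l'}\{P_1(A_l\cap A_{l'})+P_2(A_l\cap A_{l'})\}.$$
The configurations in which at least two $A_l$ occur contribute at most $T/2$ to $\sum|P_1-P_2|$. Since the marginals agree, those in which exactly one occurs contribute at most $T$. The one remaining configuration contributes no more than all the others together. Hence $\theta\le3T/2$.

When $A_l$ occurs for a pattern, output $l$ separates it from an independent pattern with probability at least $1/2$. So each probability in $T$ is at most four times the probability that $l$ separates a pair $(f,g)$ and $l'$ separates a pair $(f',g')$. Here $f'=f$ for $P_1$, and the patterns are otherwise independent.

Given the patterns and the first $L-1$ layers, the neurons $l,l'$ are independent. Each separates its pair with probability at most twice the $d_{L-1}$ of that pair. The Schwarz inequality and Lemma 2(i) now give $ET\le Cs^2(L^{-2}+\eta)$.

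(ii) Either condition gives $\Lambda\le1/120$. By Lemma 1, $d_{L-1}\ge\gamma/(2L)$ with probability at least $1/2$; for $L=1$ this is trivial. In that event $\mu_{L-1}\ge\gamma/(4L)$. So the $s/2$ outputs of one of the two kinds separate the patterns independently, each with probability at least $\gamma/(4L)$. At least two do so with probability at least a constant times $\min(1,\gamma^2s^2/L^2)$. Two such outputs are unbiased bits which determine each other, and then $\theta\ge1/2$.

## 7. Changes of the mixed area.

We turn to the converse. In this section we consider a *block*: a net of depth $2t$ whose widths $N_1,\dots,N_{2t}$ lie between $1200\,t^2\log^2W$ and an integer $W\ge3$. All patterns presented to it have the same stimulating area.

Lemma 2 gives a bound of order $k/r$ for the mixed area of $k$ patterns. We need a much slower growth in $k$. Put
$$V_k=\max_{f_1,\dots,f_k}\ \frac1t\sum_{r=1}^tr^2Em_r^2 .$$

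**LEMMA 6.** *$V_k\le Ck^{2/3}$ for $2\le k\le W^2$.*

*Proof.* Fix the patterns, and let $D_r$ be the largest separating area of a pair of them. By Lemma 2(ii),
$$r^2ED_r^2\le25+t^2k^2W^{-10}\le26\qquad(r\le t).$$
Since $m_r\le kD_r$, we have $V_k\le26k^2$. We shall prove
$$V_k\le C\{1+(k/j)^2+V_j\},\qquad 2\le j\le k. \tag{7}$$
With $j=\lceil k^{1/2}\rceil$ this gives $V_k\le Ck$. A second application, with $j=\lceil k^{2/3}\rceil$, gives the lemma.

Divide the mixed neurons of layer $r$ into three classes. The *low* ones have $|S|\le k/j$. The *high* ones are those of the rest with $k-|S|\le k/j$. The others are *middle*. Denote the three areas by $p,p',p''$.

Draw $j$ of the $k$ indices independently and uniformly. A middle neuron is mixed for the resulting tuple with probability at least $1-2(1-1/j)^j\ge1/4$. So $p''$ is at most four times the average mixed area of these $j$-tuples. By Jensen's inequality,
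$$\frac1t\sum_{r=1}^t r^2E(p'')^2\le16V_j .$$

Let $q_i$ be the area of the low neurons with $i\in S$. Then $\sum_iq_i\le(k/j)p$. Each neuron counted in $q_i$ separates $f_i$ from at least $k/2$ members of the tuple, so $q_i\le2D_r$. Consequently
$$J_r\ge p^2-\sum_iq_i^2\ge p^2-2(k/j)D_r\,p\ge\tfrac12p^2-2(k/j)^2D_r^2 .$$
Passing to complements gives the same inequality for $J_r'$ and $p'$. From $m_r^2\le3\{p^2+(p')^2+(p'')^2\}$ and (1) we obtain
$$Em_r^2\le12(Em_r-Em_{r+1})+24(k/j)^2ED_r^2+3E(p'')^2. \tag{8}$$

Put $U=t^{-1}\sum_{r\le t}r^2Em_r^2$. Summation by parts and the Schwarz inequality give
$$\sum_{r=1}^tr^2(Em_r-Em_{r+1})\le2\sum_{r=1}^trEm_r\le2t\sqrt U .$$
Multiplying (8) by $r^2/t$ and summing, we find $U\le24\sqrt U+624(k/j)^2+48V_j$. This proves (7).

Next we count the mixed neurons which can still influence the signal $t$ layers later. Fix $1\le r\le t$. Let $y^-$ and $y^+$ be the componentwise minimum and maximum of the $k$ signals at layer $r$, and send both through layers $r+1,\dots,r+t$. Call a neuron in layers $r,\dots,r+t$ *open* if its values under $y^-$ and $y^+$ differ, and *closed* otherwise. A neuron of layer $r$ is *relevant* if a path of open neurons leads from it to layer $r+t$. Let $R$ be the set of relevant neurons. Since AND and OR are monotone, adding patterns to the tuple can only enlarge $R$.

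**LEMMA 7.** *$E_r|R|\le CW(m_r^2+t^{-2})$.*

*Proof.* We adapt the classical generating function estimate for the survival of a critical branching process. Condition on the first $r$ layers. Let $u_i$ be the open area in layer $r+i$, so that $u_0=m_r$, and put $\bar u=2u_0+1/t$. If $\bar u>1/4$, then $|R|\le Wu_0\le4Wu_0\bar u$, which suffices. Assume $\bar u\le1/4$.

Since $y^-\le y^+$, (3) shows that $u_i$ is a martingale. Stop it when it exceeds $\bar u$, and apply (2) with $x=\bar u/2$, $h=1/N_1$ and $V=t\bar u/N_1$. This gives
$$\Pr\{\max_iu_i>\bar u\}\le2e^{-N_1/(10t^2)}\le1/t. \tag{9}$$

Fix an open neuron $v$ of layer $r$. Let $z_i\le u_i$ be the area in layer $r+i$ reached from $v$ by open paths. Suppose $u_i\le\bar u$. Let $\alpha,\beta$ be the areas closed at 1 and at 0 in this layer, and let $N'$ be the width of the next layer.

An AND-neuron of the next layer is reached with probability at most $2z_i(\alpha+u_i)$, and an OR-neuron with probability at most $2z_i(\beta+u_i)$. These probabilities are at most $2\bar u\le1/2$, and their sum is at most $N'z_i(1+\bar u)$. Use $\log(1-x)\ge-x(1+x)$ for $0\le x\le1/2$, and $(1+\bar u)(1+2\bar u)\le1+4\bar u$. For $0<\lambda\le\infty$ we obtain
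$$E_{r+i}\,e^{-\lambda z_{i+1}}\ge\exp\{-(1+4\bar u)N'(1-e^{-\lambda/N'})z_i\},$$
where $e^{-\infty\cdot z}$ means the indicator of $z=0$. Moreover, $1-e^{-x}\le x/(1+x/2)$ gives
$$N'(1-e^{-\lambda/N'})\le\Big(\frac1\lambda+\frac1{2W}\Big)^{-1}\qquad(N'\le W). \tag{10}$$

Define $\lambda_t=\infty$ and
$$\frac1{\lambda_i}=\frac1{1+4\bar u}\Big(\frac1{\lambda_{i+1}}+\frac1{2W}\Big).$$
The preceding inequalities show that $\mathbf 1\{u_0,\dots,u_i\le\bar u\}\,(1-e^{-\lambda_iz_i})$ is a supermartingale. Therefore the probability that $v$ is relevant and $\max u_i\le\bar u$ is at most $\lambda_0z_0=\lambda_0/N_r$. By Bernoulli's inequality,
$$\frac1{\lambda_0}=\frac{1-(1+4\bar u)^{-t}}{8W\bar u}\ge\frac t{2W(1+4\bar ut)} .$$
Sum over the $u_0N_r$ open neurons $v$ and use (9). The result is
$$E_r|R|\le u_0\lambda_0+u_0W/t\le Wu_0(16u_0+11/t),$$
which proves the lemma.

## 8. Loss of information.

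**LEMMA 8.** *For every net of Section 3 and every distribution of $f$ on $\{0,1\}^n$,*
$$E\,H(\varphi(f))\le C\Big(\frac N{L^2}+\log^2N\Big).$$

*Proof.* First consider a block, and a random input $f$ of constant stimulating area. We show that the mean entropy of its output is at most $CW/t^2$.

Fix $r$ with $t/2<r\le t$. Let $g$ be an independent copy of $f$, and let $R(f)$ be the relevant set for the pair $(g,f)$.

*Given the net and $g$, the set $R(f)$ determines the output of $f$.* To see this, take the signal of $g$ at layer $r$ and reverse it on $R(f)$. The resulting signal $y$ lies between $y^-$ and $y^+$, and it agrees with the signal of $f$ at all relevant neurons. Suppose that $y$ and $f$ gave different values at some neuron of layer $r+t$. We could trace back to layer $r$ a path of neurons on which they differ. All these neurons would be open, by monotonicity. The first one would thus be relevant, a contradiction.

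Let $\pi_v$ be the probability that $v\in R(f)$, given the net and $g$, and let $H_2$ be the binary entropy function. By subadditivity, the mean output entropy is at most $E\sum_vH_2(\pi_v)$. Now
$$H_2(\pi)\le4\sum_{k\ge1}\frac{1-(1-\pi)^k}{k^2}. \tag{11}$$
Indeed, the terms with $k\le1/\pi$ are at least $\pi/(2k)$. So the sum is at least $\frac\pi2\max(1,\log\frac1\pi)$, while $H_2(\pi)\le\pi+\pi\log\frac1\pi$.

The quantity $G_k=E\sum_v\{1-(1-\pi_v)^k\}$ is the expected size of $R(f_1)\cup\dots\cup R(f_k)$, for independent copies $f_i$ of $f$. This union lies in the relevant set of the tuple $(g,f_1,\dots,f_k)$. If $k+1\le W^2$, Lemmas 7 and 6 show that the average of $G_k$ over $t/2<r\le t$ is at most
$$CW(8V_{k+1}+1)/t^2\le CWk^{2/3}/t^2 .$$
For larger $k$ the last bound follows from $G_k\le W$ and $t^2\le W$. Since $\sum k^{-4/3}$ converges, (11) gives the assertion for a block.

Now take a general net. If $L<4$, the trivial bound $N\log2$ suffices. Otherwise consider the numbers $t=1,2,4,\dots$ with $4t\le L$, and call $t$ *good* if $N_{2t}\ge1200\,t^2\log^2N$. If 1 is not good, the entropy is at most $N_2\log2\le C\log^2N$.

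In the remaining case let $t$ be the largest good number. Layers $2t+1,\dots,4t$ form a block with $W=N_{4t}$. Condition on the first $2t$ layers and on the stimulating area at layer $2t$, which takes at most $N+1$ values. We obtain
$$E\,H(\varphi(f))\le\log(N+1)+CN_{4t}/t^2 .$$
If $8t>L$, then $N_{4t}/t^2\le64N/L^2$. If $8t\le L$, then $2t$ is not good, and $N_{4t}/t^2\le4800\log^2N$. This completes the proof.

**LEMMA 9.** *For $\gamma,\varepsilon\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Suppose that*
$$n\ge n_0,\qquad L\le\exp(n^{1/3}),\qquad N\le c\,nL(L+\log n).$$
*Let $f$ be uniform on a switch cube $Q$ of dimension $\nu\ge\gamma n$, and let $\Phi(f)$ be the number of $g\in Q$ with $\varphi(g)=\varphi(f)$. Then $\Pr\{\Phi(f)<\sqrt n\}\le\varepsilon$.*

*Proof.* Suppose first that $L\ge\log n$, so that $N\le2cnL^2$. For a fixed net, $H(\varphi(f))$ is the mean of the non-negative variable $\log(2^\nu/\Phi(f))$. For large $n$ this variable exceeds $\gamma n/2$ whenever $\Phi(f)<\sqrt n$. By Markov's inequality and Lemma 8,
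$$\Pr\{\Phi(f)<\sqrt n\}\le\frac C\gamma\Big(c+\frac{\log^2N}n\Big).$$
As $\log^2N=O(n^{2/3})$, this is at most $\varepsilon$ for small $c$ and large $n$.

Suppose next that $L<\log n$, and take $c\le1/32$. Then $N\le2cnL\log n\le n\log^2n$. Fix $f$, and let $g_i$ be obtained from it by switching the $i$-th pair. Consider one of the tuples $(f,g_i)$, or $(f,g_i,g_j)$ with $i\ne j$. Its initial mixed area $m_0$ is $2/n$ or $4/n$ respectively. Define
$$\lambda_L=\infty,\qquad\lambda_r=N_{r+1}(1-e^{-\lambda_{r+1}/N_{r+1}}).$$
By (10) with $W=N$, we have $\lambda_0\le2N/L$.

Given the first $r$ layers, each neuron of layer $r+1$ is mixed with probability at most $2m_r$. By (1), the average of these probabilities lies between $m_r-m_r^2$ and $m_r$. Using $|\prod(1-x_v)-e^{-\sum x_v}|\le\frac12\sum x_v^2$ for $0\le x_v\le1$, we get
$$|E_re^{-\lambda_{r+1}m_{r+1}}-e^{-\lambda_rm_r}|\le3Nm_r^2 .$$
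Also $E_rm_{r+1}^2\le m_r^2+m_r/n$ and $Em_r\le m_0$, whence $Em_r^2\le20L/n^2$. Summing over $r$ gives
$$\Pr\{m_L=0\}=e^{-\lambda_0m_0}+O(n^{-1}\log^4n).$$

Put $q=e^{-2\lambda_0/n}\ge n^{-8c}\ge n^{-1/4}$. Up to the error just found, each event $\varphi(g_i)=\varphi(f)$ has probability $q$, and any two occur together with probability $q^2$. The number of these events which occur therefore has mean $(1+o(1))\nu q$ and variance $o(\nu^2q^2)$. Since $\nu q\ge\gamma n^{3/4}$, Chebyshev's inequality shows that this number exceeds $\sqrt n$ with probability tending to 1.

## 9. Conclusion.

We collect the results in one statement.

**THEOREM.** *Consider the random net of AND-neurons and OR-neurons with widths $3\le n\le N_1\le\dots\le N_L=N$, and a pattern space $F$ of constant stimulating area.*

(i) *Under* (5), *and in particular for constant width $N\ge80\,nL(L+n)$, the net is one-to-one on $\{0,1\}^n$ with probability at least $1-(4/e^2)^n$.*

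(ii) *Under* (6), *and in particular for constant width $N\ge240\,nL(L+\log n)$, every system of categories satisfies*
$$E\,\mathrm{err}(\varphi)\le\mathrm{err}_0+5/n^2,\qquad E\,H(f\mid\varphi(f))\le5/n .$$

(iii) *Under either condition, for every category and any $s$ outputs,*
$$E\theta\le Cs^2\Big(\frac1{L^2}+\frac1{n\log n}\Big).$$
*If moreover the width is constant and $L\le e^n$, then $E\theta\le Cs^2/L^2$. The order $\min(1,s^2/L^2)$ is attained in the situation of Lemma 5*(ii).

(iv) *For $\gamma,\varepsilon\in(0,1/2)$ there are $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $L\le\exp(n^{1/3})$, let $F$ contain a switch cube of dimension at least $\gamma n$, and let*
$$N\le c\,nL(L+\log n).$$
*Then the net is one-to-one on $F$ with probability at most $\varepsilon$. Further, there is a system of two categories with*
$$\mathrm{err}_0=0,\qquad E\,\mathrm{err}(\varphi)\ge\tfrac12-\varepsilon,\qquad E\,H(f\mid\varphi(f))\ge\tfrac14\log n .$$

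*Proof.* Part (i) is in Lemma 3.

For (ii), the same lemma shows that the observed output has a unique preimage, except with probability $5/n^2$. When the preimage is unique we recover $f$ and apply the best decision for $f$. Otherwise the remaining entropy is at most $n\log2$.

For (iii), either condition gives $\sum1/N_r\le1/(80\,n\log n)$, and hence $\eta\le1/(n\log n)$. For constant width either condition gives $N\ge40nL^2$. If also $L\le e^n$, then
$$\eta\le(1+\log L)/N+(L/N)^2\le2/L^2 .$$
Now apply Lemma 5.

For (iv), take $f$ uniform on the switch cube $Q$. Lemma 9 gives the assertion on one-to-oneness. It also gives
$$E\,H(f\mid\varphi(f))=E\log\Phi(f)\ge\tfrac14\log n .$$
Attach independent fair signs to the points of $Q$, independently of the net. Take as categories the uniform distributions on the two sign classes, with priors proportional to their sizes. The best decision from $\varphi(f)$ is the majority sign in the fibre of $f$ in $Q$. A sum of $k$ fair signs has mean absolute value at most $\sqrt k$. So the error, averaged over signs and nets, is at least
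$$\tfrac12-\tfrac12E\,\Phi(f)^{-1/2}\ge\tfrac12-\tfrac12(\varepsilon+n^{-1/4})\ge\tfrac12-\varepsilon$$
for large $n$. Some fixed choice of signs attains this bound. Its two classes are non-empty, since the bound is positive, and they are disjoint, so $\mathrm{err}_0=0$. This proves the theorem.

By (i) and (iii), a net of polynomial width is pattern recognizable in the sense of [3]. By (ii) and (iv), for the pattern spaces and depths in (iv), the least output width at which recognition suffers asymptotically no loss is of exact order $nL(L+\log n)$.

Two limitations should be noted. First, for these pattern spaces we have found the exact order for strict one-to-oneness only in two ranges. It is $nL^2$ for $n\le L\le\exp(n^{1/3})$, and it is $n\log n$ for bounded $L$ and fixed $\tau$, by Lemma 4. In between we do not know whether $nL(L+n)$ can be lowered.

Second, $\mathrm{err}(\varphi)$ refers to the *a posteriori* decision based on the true law of the output. We make no claim for the decision proposed in [3], which replaces that law by the product of all $N$ marginals. Lemma 5(ii) shows that approximate independence can already fail for a number of outputs proportional to $L$.

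## REFERENCES

[1] FOURNIER, H., D. GARDY, AND A. GENITRINI, Balanced And/Or trees and linear threshold functions. Proc. ANALCO (2009), 51–57.

[2] FREEDMAN, D. A., On tail probabilities for martingales. Ann. Probab. **3** (1975), 100–118.

[3] HORIBE, Y., Pattern recognition by random net. Kōdai Math. Sem. Rep. **20** (1968), 355–373.

[4] KAUFMAN, V., T. MIHALJEV, AND B. DROSSEL, Scaling in critical random Boolean networks. Phys. Rev. E **72** (2005), 046124.

[5] MACHTA, J., S. DEDEO, S. MERTENS, AND C. MOORE, Parallel complexity of random Boolean circuits. arXiv:1102.3310 (2011).

[6] MAKUR, A., E. MOSSEL, AND Y. POLYANSKIY, Broadcasting on random directed acyclic graphs. arXiv:1811.03946 (2018).

[7] MATZBERGER, S., AND J. PROCHNO, The information cost of depth in random ReLU networks. arXiv:2612.30696 (2026).

[8] MOZEIKA, A., D. SAAD, AND J. RAYMOND, Noisy random Boolean formulae: a statistical physics perspective. Phys. Rev. E **82** (2010), 041112.

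[9] SOCOLAR, J. E. S., AND S. A. KAUFFMAN, Scaling in ordered and critical random Boolean networks. Phys. Rev. Lett. **90** (2003), 068702.
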